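\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Fn}{\widehat{F}_n}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp thresholds in the Marchenko-Pastur law]{Sharp correlation thresholds in the Marchenko-Pastur law for random matrices with dependent rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke proved the Marchenko-Pastur law for $n\times N$ random matrices, $N/n\to c\in(0,\infty)$, under conditions on the first four moments of each row given all the other rows. One condition is that a product of four distinct entries has conditional mean $o(n^{-1})$. Keeping the other moment conditions, we show that the exact threshold is $o(n^{-1/2})$, with no independence between rows. If the moments are conditioned only on the preceding rows, the threshold is still $o(n^{-1/2})$ when the range of dependence is $o(n)$, but it falls to $o(n^{-1})$ when the range is proportional to $n$. The counterexamples are sign matrices. Under conditioning on all other rows, we also determine which ranges of dependence guarantee almost sure convergence.
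\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $A_n$ be a real random $n\times N$ matrix, where $N=N(n)$ is a fixed sequence with $c_n:=N/n\to c\in(0,\infty)$. We denote by $\Fn(x)$ the proportion of the eigenvalues of $\frac1nA_nA_n^\T$ that do not exceed $x$, and call $\Fn$ the empirical spectral distribution (ESD). For distribution functions we put $\|F-F'\|:=\sup_x|F(x)-F'(x)|$.

For i.i.d.\ standardized entries, $\|\Fn-F_c\|\to0$ almost surely (see \cite{MP} and \cite[Chapter 3]{BS}). Here $F_c$ is the Marchenko-Pastur law. It has an atom of mass $\max(1-c,0)$ at zero and the density
$$ \frac{\sqrt{(x-x_-)(x_+-x)}}{2\pi x}\quad\text{on }[x_-,x_+],\qquad x_\pm:=(1\pm\sqrt c)^2. $$

Many extensions to dependent entries rest on the concentration of quadratic forms: for a row $r$ and a matrix $B$ of bounded norm, $rBr^\T-\tr B$ should be $o(n)$ in probability. For independent rows this approach is taken by Bai and Zhou \cite{BZ}, Pajor and Pastur \cite{PP}, and Bryson, Vershynin and Zhao \cite{BVZ}. Ma and Misiakiewicz \cite{MM} have recently derived an anisotropic local law from a strong form of this property. Yaskov treats rows whose quadratic forms concentrate given the preceding rows \cite[Lemma 3.6]{Y2}. Under related assumptions he proves almost sure convergence for $m$-dependent rows with $m=o(n/\log n)$ \cite[Theorem 3.1]{Y1}.

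A block diagonal example of Adamczak \cite{A} shows that concentration of quadratic forms is not necessary; see the discussion in \cite{Y2}. In the related setting of random subsets of a tight frame, Kunisky \cite{K} obtains the limiting spectrum from bounds on inner products.

O'Rourke \cite{OR} introduced a class of matrices defined by bounds on individual mixed moments of a row, conditioned on all the other rows. The purpose of this note is to find how far two of his hypotheses can be relaxed. We state his condition with these two hypotheses left as parameters, and with a choice of conditioning.

\begin{definition}[Condition $\mathbf C(\delta,\beta)$]\label{def:C}
Let $\delta_n\ge0$, and let $0\le\beta_n\le n-1$ be integers. Write $r_1,\dots,r_n$ for the rows of $A_n=(\zeta_{ki})$. Set
$$ \mathcal F_k:=\sigma(r_l:l\ne k)\quad\text{(two-sided version)},\qquad \mathcal F_k:=\sigma(r_l:l<k)\quad\text{(one-sided version)}, $$
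and $\E_k:=\E[\,\cdot\mid\mathcal F_k]$. The sequence $\{A_n\}$ obeys the two-sided, respectively one-sided, condition $\mathbf C(\delta,\beta)$ if there are constants $M<\infty$ and $q_n,\gamma_n,\rho_n\to0$ such that, for all large $n$ and all $k$:
\begin{enumerate}[(i)]
\item $\E_k\zeta_{ki}=0$ for all $i$;
\item $\frac1n\sum_i\E|\E_k\zeta_{ki}^2-1|\le q_n$;
\item $|\E_k\zeta_{kj}\zeta_{kl}|+|\E_k\zeta_{ki}^2\zeta_{kj}\zeta_{kl}|\le\gamma_nn^{-1/2}$ a.s.\ for all $i$ and all $j\ne l$;
\item $|\E_k\zeta_{ki}\zeta_{kj}\zeta_{kl}\zeta_{km}|\le\delta_n$ a.s.\ for all distinct $i,j,l,m$;
\item $\E\zeta_{ki}^4\le M$ for all $i$;
\item $\frac1{n^2}\sum_{i,j}\E|\E_k\zeta_{ki}^2\zeta_{kj}^2-1|\le\rho_n$;
\item two families of rows are independent whenever their index sets are at distance greater than $\beta_n$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition $\mathbf{C0}$ of \cite{OR} is the two-sided version with $\delta_n=o(n^{-1})$ and $\beta_n=o(\sqrt n)$. Under it, O'Rourke proves that $\|\E\Fn-F_c\|\to0$, and he observes that (vii) is not needed for this. He obtains almost sure convergence if also $\sum_n(\beta_n+1)^pn^{-p/2}<\infty$ for some $p>1$. In Definition \ref{def:C}, the choice $\beta_n=n-1$ makes (vii) vacuous. Our counterexamples satisfy (i) and (iii) with zero error, while our proofs of convergence use neither (i) nor the second term in (iii).
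\end{remark}

A \emph{sign matrix} is a random matrix with entries $\pm1$. It is a \emph{Rademacher matrix} if the entries are independent and uniform. A family of signs is \emph{$j$-wise independent} if any $j$ of them are independent and uniform. The next example shows that the two-sided condition allows more than mixtures of matrices with independent isotropic rows.

\begin{example}
Let $N\ge7$. For $r=(\zeta_1,\dots,\zeta_N)\in\{\pm1\}^N$ put $\xi(r)=\zeta_1\zeta_2$ and $\omega(r)=\zeta_3\cdots\zeta_N$. Choose a pair $(r,r')$ uniformly subject to
$$ \omega(r)\omega(r')=\max(\xi(r),\xi(r')). $$
This is the correlation of Popescu and Rohrlich \cite{PR}. Given one row, the other is uniform subject to a parity constraint on at least five entries, so it is $4$-wise independent. Stacking independent pairs gives the two-sided condition with $\delta_n=0$ and $\beta_n=1$. On the other hand, no pair of independent isotropic sign vectors satisfies the constraint almost surely. Each of $\xi(r),\xi(r')$ would take both values, and the product of the four resulting equations would read $1=-1$.
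\end{example}

We begin with two counterexamples.

\begin{theorem}\label{thm:examples}
For every $\epsilon>0$ there are two sequences of sign matrices, each with
$$ \liminf_{n\to\infty}\|\E\Fn-F_c\|>0, $$
that have the following properties for all large $n$.
\begin{enumerate}[(a)]
\item In the first sequence the rows are i.i.d. The entries of a row are $3$-wise independent, and the mean of a product of four distinct entries of a row is at most $\epsilon n^{-1/2}$ in absolute value.
\item In the second sequence, conditionally on the preceding rows, the entries of each row are $3$-wise independent, and the mean of a product of four distinct entries of the row is at most $\epsilon n^{-1}$ in absolute value. Outside an upper left square of side at most $\epsilon n$, the entries are independent uniform signs, independent of that square.
\end{enumerate}
\end{theorem}

The next two theorems show that these examples locate the thresholds exactly. We say that a condition \emph{implies the Marchenko-Pastur law} if $\|\Fn-F_c\|\to0$ in probability for every sequence that obeys it.

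\begin{theorem}\label{thm:two}
For any $\beta$, the two-sided condition $\mathbf C(\delta,\beta)$ implies the Marchenko-Pastur law if and only if $\sqrt n\,\delta_n\to0$.
\end{theorem}

\begin{theorem}\label{thm:one}
The one-sided condition $\mathbf C(\delta,\beta)$ implies the Marchenko-Pastur law if and only if
$$ \sqrt n\,\delta_n\to0\qquad\text{and}\qquad\min\left(n\delta_n,\frac{\beta_n}n\right)\to0. $$
\end{theorem}

Thus $\mathbf{C0}$ has two features, two-sided conditioning and a short range of dependence, and either one alone permits four-point correlations larger by a factor $\sqrt n$ than $\mathbf{C0}$ allows. When both features are removed, the bound $o(n^{-1})$ is best possible.

Our last result concerns almost sure convergence. The matrices are now defined on a common probability space, with no assumption on the dependence between different values of $n$.

\begin{theorem}\label{thm:as}
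Assume $\sqrt n\,\delta_n\to0$.
\begin{enumerate}[(a)]
\item One has $\|\Fn-F_c\|\to0$ almost surely for every sequence obeying the two-sided condition $\mathbf C(\delta,\beta)$ if and only if
\begin{equation}\label{eq:series}
\sum_n\exp\left(-\frac{\kappa n}{\beta_n+1}\right)<\infty\quad\text{for some }\kappa\in(0,\infty).
\end{equation}
\item Let $\{A_n\}$ be sign matrices obeying the two-sided condition $\mathbf C(\delta,\beta)$, with $\beta$ arbitrary. For every $\epsilon>0$ there is $\eta>0$ such that $\Prob(\|\Fn-F_c\|>\epsilon)\le e^{-\eta n}$ for all large $n$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:series} holds if $\beta_n=O(n/\log n)$ and fails if $\beta_n(\log n)/n\to\infty$.

\begin{remark}
Quadratic forms need not concentrate once $\delta_n$ is of order $n^{-1}$, even for i.i.d.\ rows (Remark \ref{rem:forms}). Hence the sufficiency statements above do not follow from the criteria of \cite{BZ,PP,Y1,Y2}. The exception is the case $n\delta_n\to0$ of Theorem \ref{thm:one}, which is a moment calculation followed by the Lindeberg argument of \cite[Lemma 3.6]{Y2}. We do not study rates of convergence.
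\end{remark}

\begin{remark}
For rows drawn independently from a binary linear code, $4$-wise independence gives the Marchenko-Pastur law \cite{XX}. First-order Reed-Muller codes are the standard example showing that $3$-wise independence does not, but in that example some four-point correlations equal one. Theorem \ref{thm:examples}(a) uses Paley's Hadamard matrices instead, and bounds the correlations by character sums as in \cite{AGHP}.
\end{remark}

\section{Transforms and Reductions}

For a matrix $B$, we write $\|B\|$, $\|B\|_1$ and $\|B\|_2$ for the spectral, trace and Hilbert-Schmidt norms. For a vector $x$, we write $|x|$ and $|x|_4$ for the $\ell^2$ and $\ell^4$ norms. Throughout,
$$ y_k:=n^{-1/2}r_k^\T,\qquad\Sigma_k:=n\,\E_k[y_ky_k^\T]. $$
All of our arguments remain valid when $n$ runs through a subsequence.

We use two standard inequalities. By the rank inequality \cite[Theorem A.44]{BS}, replacing $A_n$ by $A_n'$ changes $\Fn$ by at most $\frac1n\rank(A_n-A_n')$ in the uniform norm. By \cite[Theorem 4.4.5]{V}, there is an absolute constant $C_0\ge1$ such that an $m\times m'$ Rademacher matrix $X$ satisfies
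\begin{equation}\label{eq:norm}
\Prob\left(\|X\|>C_0(\sqrt m+\sqrt{m'}+u)\right)\le2e^{-u^2},\qquad u>0.
\end{equation}

The Stieltjes transform $m_c$ of $F_c$ satisfies $m_c(z)(c-1-z-zm_c(z))=1$. Taking $z=-1/t$ with $t>0$, we find a number $a=a(t)\in[0,c]$ such that
\begin{equation}\label{eq:a}
\int\frac{dF_c(x)}{1+tx}=\frac1{1+ta},\qquad ta=(1+ta)(c-a).
\end{equation}

\begin{lemma}\label{lem:transform}
Let $f_t(x)$ be either $(1+tx)^{-1}$ or $\log(1+tx)$. Suppose that $\E\int x\,d\Fn=O(1)$, and that $\int f_t\,d\Fn\to\int f_t\,dF_c$ in probability for every $t$ in an interval $(0,t_0)$. Then $\|\Fn-F_c\|\to0$ in probability.
\end{lemma}

\begin{proof}
The probability measures on $[0,\infty)$ with mean at most $L$ form a weakly compact set. On this set the maps $\mu\mapsto\int f_t\,d\mu$, for rational $t\in(0,t_0)$, are continuous. They separate points, since they determine the Stieltjes transform (in the second case after differentiation in $t$). Hence they generate the weak topology there. The ESD lies in this set with probability $1-O(1/L)$, so it converges weakly in probability. The convergence is uniform because $F_c$ is continuous on $[0,\infty)$ and $\Fn(0)\ge\max(1-c_n,0)\to F_c(0)$.
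\end{proof}

\begin{lemma}\label{lem:blocks}
Let $\{A_n\}$ obey one of the versions of $\mathbf C(\delta,\beta)$, and let $L_n\ge1$ be integers. There are matrices $A_n'$ that satisfy (i)--(vi) in the same version, whose rows split into mutually independent blocks of at most $L_n$ consecutive rows, and for which $\rank(A_n-A_n')\le n\beta_n/L_n$.
\end{lemma}

\begin{proof}
Cut $\{1,\dots,n\}$ alternately into blocks of length $L_n$ and gaps of length $\beta_n$, starting with a block; the last interval may be shorter. The gaps contain at most $n\beta_n/L_n$ rows. Replace these by new independent Rademacher rows, and count each as a block. By (vii), all the blocks are independent. For $k$ in an original block, the new conditional expectation of a function of $r_k$ is taken with respect to the other (respectively, the preceding) rows of that block. These generate a sub-$\sigma$-algebra of $\mathcal F_k$, so Jensen's inequality preserves (i)--(vi).
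\end{proof}

The next lemma collects the consequences of (ii)--(vi) that we need. It is proved in Appendix \ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $\{A_n\}$ obey one of the versions of $\mathbf C(\delta,\beta)$. The following hold uniformly in $k$.
\begin{enumerate}[(a)]
\item One has
\begin{equation}\label{eq:basic}
\begin{aligned}
\E\|\Sigma_k-I\|_1&=o(n),&\E\|\Sigma_k\|_2^2&=O(n),\\
\E(|y_k|^2-c)^2&=o(1),&\E|y_k|_4^4&=O(n^{-1}).
\end{aligned}
\end{equation}
\item With $\eta_n=2c_n^2\sqrt n\,\delta_n$ and an absolute constant $C$, every finite family of bounded $\mathcal F_k$-measurable vectors $v_l\in\R^N$ satisfies
\begin{equation}\label{eq:quartic}
\E_k\sum_l\langle y_k,v_l\rangle^4\le\frac{\eta_n}{\sqrt n}\Big(\sum_{l,l'}\langle v_l,v_{l'}\rangle^4\Big)^{1/2}+C\,\E_k|y_k|_4^4\sum_l|v_l|_4^4.
\end{equation}
\item If $n\delta_n\to0$, then $\E|y_k^\T By_k-\frac1n\tr B|^2=o(1)$, uniformly over symmetric $\mathcal F_k$-measurable matrices $B$ with $\|B\|\le1$.
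\end{enumerate}
\end{lemma}

Whenever \eqref{eq:basic} holds, the rows may be truncated. Put $K:=c+1$ and
\begin{equation}\label{eq:trunc}
x_k:=y_k\mathbf 1\left\{|y_k|^2\le K,\ |y_k|_4^4\le n^{-1/2}\right\},\qquad\widehat\Sigma_k:=n\,\E_k[x_kx_k^\T].
\end{equation}
Markov's inequality gives $\Prob(x_k\ne y_k)=o(1)$. By the rank inequality, passing from the $y_k$ to the $x_k$ therefore changes $\Fn$ by $o(1)$ in probability. Also $0\le\widehat\Sigma_k\le\Sigma_k$, and $\E\tr(\Sigma_k-\widehat\Sigma_k)=n\,\E[|y_k|^2\mathbf 1\{x_k\ne y_k\}]=o(n)$ by Cauchy-Schwarz. Thus, uniformly in $k$,
\begin{equation}\label{eq:basic2}
\E\|\widehat\Sigma_k-I\|_1=o(n),\qquad\E\|\widehat\Sigma_k\|_2^2=O(n),\qquad\E\big||x_k|^2-c\big|=o(1).
\end{equation}

\section{Proof of Theorem \ref{thm:examples}}

\subsection*{Proof of part (a)}
Let $p$ be the least prime with $p\equiv3\pmod4$ and $p\ge N$. The prime number theorem in arithmetic progressions gives $p/N\to1$. Let $\chi$ be the Legendre symbol modulo $p$, and regard $1,\dots,N$ as elements of $\mathbb F_p$. For $x\in\mathbb F_p\cup\{\infty\}$ define $h_x\in\{\pm1\}^N$ by
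$$ h_x(i)=\chi(x-i)\quad\text{if }x\notin\{i,\infty\},\qquad h_i(i)=h_\infty(i)=1. $$
For a monic $f\in\mathbb F_p[x]$ with distinct roots, the sum $\sum_{x\in\mathbb F_p}\chi(f(x))$ equals $-1$ if $\deg f=2$, and by Weil's bound it has modulus at most $3\sqrt p$ if $\deg f=4$ (see \cite[Theorems 5.48 and 5.41]{LN}). Since $\chi(-1)=-1$, we obtain, for distinct $i,j,l,m$,
\begin{gather*}
\sum_xh_x(i)h_x(j)=-1+\chi(i-j)+\chi(j-i)+1=0,\\
\Big|\sum_xh_x(i)h_x(j)h_x(l)h_x(m)\Big|\le3\sqrt p+5.
\end{gather*}

Put $\theta=\min(1,\epsilon\sqrt c/4)$ and draw the rows independently as follows. With probability $1-\theta$, take a Rademacher row. With probability $\theta$, take $\pm h_x$, where the sign and $x$ are independent and uniform. Odd moments and pair correlations vanish, so the entries of a row are $3$-wise independent. The four-point correlations are at most $\theta(3\sqrt p+5)/(p+1)$ in modulus, which is at most $\epsilon n^{-1/2}$ for large $n$.

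Let $n_x$ be the number of rows for which $\pm h_x$ was selected, let $D=\operatorname{diag}(n_x)$, and let $W$ be the $(p+1)\times N$ matrix with rows $h_x$. Then
$$ A_n^\T A_n\ge W^\T DW,\qquad W^\T W=(p+1)I. $$
So $W^\T DW/(p+1)$ is a compression of $D$ to a subspace of codimension $p+1-N=o(n)$. By interlacing, $\frac1nA_n^\T A_n$ has at least $\#\{x:n_x\ge j\}-o(n)$ eigenvalues that are at least $j(p+1)/n$. Fix an integer $j$ with $jc>x_+$. Each $n_x$ is binomial with parameters $n$ and $\theta/(p+1)$, so it converges in law to a Poisson variable $\Pi$ with mean $\theta/c$. Therefore
$$ \liminf_{n\to\infty}\left(F_c(x_+)-\E\Fn(x_+)\right)\ge c\,\Prob(\Pi\ge j)>0. $$
This proves part (a).

\subsection*{Proof of part (b)}
Call an $m\times m$ matrix $J$ \emph{admissible} if $J=0$, or if all entries of $J$ are $\pm m^{-1/2}$ and $\|J\|\le3C_0$. Write
$$ \widetilde J:=\begin{pmatrix}0&J\\J^\T&0\end{pmatrix}. $$
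We first construct a sign vector with small correlations whose quadratic form in $\widetilde J$ fluctuates on the scale $m$. We then choose $J$ to be correlated with the earlier rows.

\begin{lemma}\label{lem:row}
Let $J$ be admissible and $0<\theta\le1/(4C_0)$. There is a law $\nu_J$ for $(s,u,w)\in\{\pm1\}\times\{\pm1\}^m\times\{\pm1\}^m$ with the following properties, where $z\in\{\pm1\}^{2m}$ is the column vector formed by $u$ and $w$.
\begin{enumerate}[(a)]
\item Each of $s$, $u$, $w$ is uniformly distributed, and the entries of $z$ are $3$-wise independent.
\item A product of four distinct entries of $z$ has mean at most $C_1\theta^2/m$ in modulus, where $C_1$ is an absolute constant.
\item $\E[s\,zz^\T]=\lambda\widetilde J$, where $\lambda:=\frac2\pi\sqrt m\arcsin(\theta/\sqrt m)\ge2\theta/\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(g,g')\in\R^m\times\R^m$ be a centered Gaussian vector with covariance $I+\theta\widetilde J$, and let $s$ be an independent uniform sign. Put $u=\sgn g$ and $w=s\sgn g'$, entry by entry. Both $u$ and $w$ are uniform.

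Consider a product of $i$ distinct entries of $u$ and $j$ distinct entries of $w$, with $1\le i+j\le4$. Its mean vanishes if $ij=0$, if $j$ is odd, or if $i+j$ is odd. This leaves only $i=j=2$, and in particular proves (a). For $i=j=2$ the mean equals $f(\Theta)$, where $\Theta$ is a $2\times2$ submatrix of $\theta J$ and $f$ is a fixed function. The formula for the Gaussian density shows that $f$ is smooth on $\{\|\Theta\|<1\}$. Moreover $f(0)=0$ and $f(-\Theta)=f(\Theta)$. Since $\|\Theta\|\le2\theta/\sqrt m\le1/2$, Taylor's theorem gives (b).

For (c), recall that the signs of two jointly Gaussian standard variables with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$. Hence $\E[su_iw_j]=\frac2\pi\arcsin(\theta J_{ij})=\lambda J_{ij}$. The diagonal blocks vanish because $s$ is independent of $uu^\T$ and of $ww^\T$.
\end{proof}

\begin{lemma}\label{lem:coupling}
For large $m$, one can construct two independent $m\times m$ Rademacher matrices $X,X'$, together with a random admissible matrix $J$, such that $\E\tr(J^\T X^\T X')\ge m^2/3$.
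\end{lemma}

\begin{proof}
Let $X$ be a Rademacher matrix, and let $Z$ be an independent $m\times m$ matrix of i.i.d.\ standard Gaussians. By the polar decomposition, there is an orthogonal matrix $\Omega=\Omega(X)$ with $\tr(\Omega^\T X)=\|X\|_1$. Put
$$ X':=\sgn Z,\qquad J_0:=m^{-1/2}\sgn(\Omega^\T Z), $$
entry by entry. Given $X$, the matrix $\Omega^\T Z$ again has i.i.d.\ standard Gaussian entries, and its $(i,j)$ entry has correlation $\Omega_{ki}$ with $Z_{kj}$. Since $|\arcsin\varrho-\varrho|\le\varrho^2$ on $[-1,1]$,
$$ \E\left[\tr(J_0^\T X^\T X')\mid X\right]=\frac{2\sqrt m}\pi\sum_{k,i}X_{ki}\arcsin\Omega_{ki}\ge\frac{2\sqrt m}\pi\left(\|X\|_1-m\right). $$
We have $\E\tr(X^\T X)^2\le2m^3$, so H\"older's inequality for the singular values gives
$$ m^2=\E\|X\|_2^2\le(\E\|X\|_1)^{2/3}(2m^3)^{1/3}. $$
Thus $\E\|X\|_1\ge m^{3/2}/\sqrt2$, and $\E\tr(J_0^\T X^\T X')\ge(\sqrt2/\pi-o(1))m^2$.

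Finally let $J:=J_0\mathbf 1\{\|J_0\|\le3C_0\}$. As $\sqrt mJ_0$ is a Rademacher matrix, \eqref{eq:norm} gives $\Prob(J\ne J_0)\le2e^{-m}$. The trace is always at most $m^{5/2}$ in modulus, and $\sqrt2/\pi>1/3$. The lemma follows.
\end{proof}

Put $\alpha=\min(\epsilon,c,1)/3$ and $m=\lfloor\alpha n\rfloor$. Fix $0<\theta\le1/(4C_0)$ with $C_1\theta^2<\alpha\epsilon$. Take $X,X',J$ from Lemma \ref{lem:coupling}. Conditionally on them, let $(s_k,u_k,w_k)$, $m<k\le2m$, be i.i.d.\ with law $\nu_J$. The upper left $2m\times2m$ square of $A_n$ is
$$ \begin{pmatrix}X&X'\\u_{m+1}^\T&w_{m+1}^\T\\\vdots&\vdots\\u_{2m}^\T&w_{2m}^\T\end{pmatrix}, $$
and all other entries are new independent uniform signs.

If $k\le m$ or $k>2m$, then $r_k$ is uniform given the preceding rows. If $m<k\le2m$, the required moment bounds hold given $J$ and the preceding rows, by Lemma \ref{lem:row}, and hence also given the preceding rows alone. It remains to show that $\E\Fn$ stays away from $F_c$.

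Columns $m+1,\dots,2m$ of $A_n$ form a Rademacher matrix, and so do the remaining columns. By \eqref{eq:norm}, $\E\|A_n\|^{10}=O(n^5)$, so the fifth moments of $\E\Fn$ are bounded. Convergence of $\E\Fn$ to $F_c$ along a subsequence would thus imply convergence of the fourth moments. We show that this is impossible.

Let $\Gamma_k=\sum_{l\le k}y_ly_l^\T$ and $\mu_{k,j}=y_k^\T\Gamma_{k-1}^jy_k$. Since $|y_k|^2=c_n$, we have $\tr\Gamma_k=kc_n$ and
\begin{align*}
\tr\Gamma_k^2-\tr\Gamma_{k-1}^2&=2\mu_{k,1}+c_n^2,\\
\tr\Gamma_k^3-\tr\Gamma_{k-1}^3&=3\mu_{k,2}+3c_n\mu_{k,1}+c_n^3,\\
\tr\Gamma_k^4-\tr\Gamma_{k-1}^4&=4\mu_{k,3}+4c_n\mu_{k,2}+2\mu_{k,1}^2+4c_n^2\mu_{k,1}+c_n^4.
\end{align*}
Each row is isotropic given the preceding rows, so $\E\mu_{k,j}=\frac1n\E\tr\Gamma_{k-1}^j$. By induction, the numbers $\E\mu_{k,j}$ with $j\le3$ are the same as for a Rademacher matrix. Hence so is $\E\tr\Gamma_n^4-2\sum_k\var\mu_{k,1}$. For a Rademacher matrix,
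$$ \var\mu_{k,1}=\frac2{n^2}\sum_{i\ne j}\E(\Gamma_{k-1})_{ij}^2=O(n^{-1}),\qquad\frac1n\E\tr\Gamma_n^4\to\int x^4\,dF_c. $$
For our matrix it follows that
\begin{equation}\label{eq:fourth}
\int x^4\,d\E\Fn=\int x^4\,dF_c+\frac2n\sum_{k=1}^n\var\mu_{k,1}+o(1).
\end{equation}

Let $m<k\le2m$. Condition on $J$ and the preceding rows, and apply Lemma \ref{lem:row}(c). Since $\E[u_lw_l^\T\mid J]=0$, we get, for large $n$,
$$ \E[s_k\mu_{k,1}]=\frac{2\lambda}{n^2}\E\tr\Big(J^\T\Big(X^\T X'+\sum_{m<l<k}u_lw_l^\T\Big)\Big)\ge\frac{2\lambda m^2}{3n^2}\ge\frac{\theta\alpha^2}3. $$
As $s_k$ has mean zero and variance one, $\var\mu_{k,1}\ge\theta^2\alpha^4/9$. By \eqref{eq:fourth},
$$ \liminf_{n\to\infty}\int x^4\,d\E\Fn\ge\int x^4\,dF_c+\frac{2\theta^2\alpha^5}9. $$
This completes the proof of Theorem \ref{thm:examples}.

\begin{remark}\label{rem:forms}
The correlation between $J$ and the first $m$ rows is essential. Fix instead a deterministic admissible $J\ne0$. Take i.i.d.\ rows whose first $2m$ entries are distributed as $z$ under $\nu_J$, and whose other entries are independent uniform signs. Then (iv) holds with $\delta_n=\epsilon/n$, and Theorem \ref{thm:two} gives the Marchenko-Pastur law. Yet for the traceless matrix $B=\widetilde J\oplus0$, the bounded variable $y_k^\T By_k$ does not tend to zero in probability, because $\E[s_ky_k^\T By_k]=2\lambda m/n$.
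\end{remark}

\section{Proof of Theorems \ref{thm:two}, \ref{thm:one} and \ref{thm:as}}

The three theorems rest on the following lemma, whose proof is postponed to Section \ref{sec:key}.

\begin{lemma}\label{lem:key}
Let $A_n$ be real random $n\times N$ matrices, and let $\mathcal F_k=\sigma(r_l:l\ne k)$. Suppose that \eqref{eq:basic} and \eqref{eq:quartic} hold uniformly in $k$, with some constant $C$ and some constants $\eta_n\to0$. Then $\|\Fn-F_c\|\to0$ in probability.
\end{lemma}

\subsection*{Proof of Theorem \ref{thm:two}}
Sufficiency follows from Lemmas \ref{lem:moments} and \ref{lem:key}. For necessity, suppose that $\delta_n\ge\epsilon n^{-1/2}$ for some $\epsilon>0$ and infinitely many $n$. Use the matrices of Theorem \ref{thm:examples}(a) for these $n$, and Rademacher matrices otherwise. This sequence obeys both versions of $\mathbf C(\delta,\beta)$, with $q_n=\gamma_n=\rho_n=0$, and even its expected ESD fails to converge to $F_c$.

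\subsection*{Proof of Theorem \ref{thm:one}}
We have just seen that $\sqrt n\,\delta_n\to0$ is necessary. If $\delta_n\ge\epsilon/n$ and $\beta_n\ge\epsilon n$ hold together for infinitely many $n$, we use Theorem \ref{thm:examples}(b) in the same way. Condition (vii) holds because two index sets at distance greater than $\epsilon n$ cannot both meet the rows of the exceptional square.

For sufficiency, split the integers according to whether $n\delta_n\le\beta_n/n$. It is then enough to treat two cases. In each we fix $t>0$ and apply Lemma \ref{lem:transform} with $f_t(x)=\log(1+tx)$.

\emph{Case 1: $n\delta_n\to0$.} Let $y_1',\dots,y_n'$ be the normalized rows of a Rademacher matrix independent of $A_n$, and put
$$ B_k=\Big(I+t\sum_{l<k}y_ly_l^\T+t\sum_{l>k}y_l'(y_l')^\T\Big)^{-1}. $$
Exchanging one row at a time, we see that the values of $\int f_t\,d\Fn$ for the two matrices differ by
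$$ \frac1n\sum_k\left[\log(1+ty_k^\T B_ky_k)-\log(1+t(y_k')^\T B_ky_k')\right]. $$
By Lemma \ref{lem:moments}(c), applied to each matrix conditionally on the other, both quadratic forms equal $\frac1n\tr B_k+o(1)$ in $L^2$. The difference therefore tends to zero in $L^1$, and the classical Marchenko-Pastur theorem finishes this case.

\emph{Case 2: $\sqrt n\,\delta_n\to0$ and $\beta_n=o(n)$.} Take $L=\lceil\sqrt{n(\beta_n+1)}\rceil$, so that $\beta_n=o(L)$ and $L=o(n)$. By Lemma \ref{lem:blocks} we may assume that the rows form independent blocks of size at most $L$. Let $A_n'$ be independent of $A_n$ and have independent rows, the $k$th being distributed as $r_k$. Taking expectations in (i)--(vi) shows that $\{A_n'\}$ obeys both versions of $\mathbf C(\delta,0)$. In particular, Theorem \ref{thm:two} applies to it.

Let $x_k$ and $x_k'$ be the truncations \eqref{eq:trunc} for the two matrices. Put
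$$ \Lambda=\frac1n\log\det\Big(I+t\sum_kx_kx_k^\T\Big), $$
and define $\Lambda'$ likewise. Both lie in $[0,tK]$, and $\E\Lambda'\to\int f_t\,dF_c$. Changing a block of $j$ rows changes $\Lambda$ by at most $tKj/n$, so $\var\Lambda=O(L/n)$ by the Efron-Stein inequality. It remains to prove that $\E\Lambda-\E\Lambda'\to0$.

We exchange the blocks one at a time. Fix a block $\mathcal B$, and let $G=(I+tS_0)^{-1}$, where $S_0$ is the sum of the rank-one terms currently present outside $\mathcal B$. Then $\|G\|\le1$, and $G$ is independent of both versions of the block. Adding the unprimed block increases the log-determinant by $\log\det(I+tW)$, where $W=(x_k^\T Gx_l)_{k,l\in\mathcal B}$. The segment from $\operatorname{diag}W$ to $W$ consists of positive semidefinite matrices. Along it, $\log\det(I+t\,\cdot\,)$ has first derivative zero at the initial point and second derivative at most $t^2\|W-\operatorname{diag}W\|_2^2$ in modulus. Hence
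$$ \Big|\log\det(I+tW)-\sum_{k\in\mathcal B}\log(1+tW_{kk})\Big|\le t^2\sum_{k,l\in\mathcal B,\ l<k}W_{kl}^2. $$
The sum on the left has the same mean for both versions of the block.

To bound the right side, let $\sigma^2=\E\|\sum_{l\in\mathcal B}x_lx_l^\T\|_2^2$. For $k\in\mathcal B$, condition on $G$ and the preceding rows of $\mathcal B$. By Cauchy-Schwarz and \eqref{eq:basic2},
$$ \E\sum_{l\in\mathcal B,\ l<k}W_{kl}^2=\frac1n\E\tr\Big(\widehat\Sigma_kG\Big(\sum_{l\in\mathcal B,\ l<k}x_lx_l^\T\Big)G\Big)=O\left(\frac\sigma{\sqrt n}\right). $$
The same estimate with $G=I$ gives $\sigma^2\le LK^2+O(L\sigma/\sqrt n)$, so $\sigma=O(\sqrt L)$. These bounds hold equally for the primed block. Summing over all blocks, we obtain $|\E\Lambda-\E\Lambda'|=O(\sqrt{L/n})\to0$. This proves Theorem \ref{thm:one}.

\subsection*{Proof of Theorem \ref{thm:as}}
We apply Lemma \ref{lem:key} after an exponential change of measure. Let $\Phi=\|\Fn-F_c\|$ and $0<\tau_n\to0$. Suppose that $\{A_n\}$ satisfies the two-sided version of (i)--(vi), and that either
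\begin{enumerate}[(A)]
\item $A_n$ is a sign matrix, or
\item the rows form independent blocks of size at most $L_n$, and $\tau_nL_n=O(1)$.
\end{enumerate}
We claim that, for every $\epsilon>0$ and all large $n$,
\begin{equation}\label{eq:tilt}
\Prob(\Phi>\epsilon)\le2e^{-\epsilon\tau_nn/2}.
\end{equation}

Let $\widetilde\Prob$ have density $e^{\tau_nn\Phi}/Z_n$, where $Z_n=\E e^{\tau_nn\Phi}$, and mark the corresponding objects with a tilde. By the rank inequality, $\Phi$ is within $1/n$ of an $\mathcal F_k$-measurable variable. Hence
$$ e^{-2\tau_n}\E_kY\le\widetilde\E_kY\le e^{2\tau_n}\E_kY\qquad\text{for every }Y\ge0. $$
It follows that \eqref{eq:quartic} holds under $\widetilde\Prob$, with $\eta_n$ and $C$ multiplied by $e^{4\tau_n}$. It also follows that $e^{-2\tau_n}\Sigma_k\le\widetilde\Sigma_k\le e^{2\tau_n}\Sigma_k$. Thus $\|\widetilde\Sigma_k\|_2\le e^{2\tau_n}\|\Sigma_k\|_2$, and summing over an eigenbasis of $\widetilde\Sigma_k-\Sigma_k$ gives
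$$ \|\widetilde\Sigma_k-\Sigma_k\|_1\le(e^{2\tau_n}-1)\tr\Sigma_k\le(e^{2\tau_n}-1)(N+\|\Sigma_k-I\|_1). $$
To apply Lemma \ref{lem:key} under $\widetilde\Prob$, it is therefore enough to check \eqref{eq:basic} with $\E$ replaced by $\widetilde\E$ and with $\Sigma_k$ unchanged.

In case (A), the diagonal of $\Sigma_k$ is that of $I$, and $|y_k|^2=c_n$, $|y_k|_4^4=c_n/n$. Together with (iii), this shows that the four bounds hold pointwise. In case (B), $\Sigma_k$ and $y_k$ are functions of the block containing $k$, and $\Phi$ is within $L_n/n$ of a variable independent of that block. So $\widetilde\E Y\le e^{2\tau_nL_n}\E Y$ for every nonnegative function $Y$ of the block, and the four bounds again hold.

Lemma \ref{lem:key} now gives $\widetilde\Prob(\Phi\le\epsilon/2)\ge1/2$ for large $n$, which forces $Z_n\le2e^{\epsilon\tau_nn/2}$. Markov's inequality yields \eqref{eq:tilt}.

If part (b) were false, then along a subsequence $\Prob(\Phi>\epsilon)\ge e^{-\tau_n^2n}$ for some $\tau_n\to0$ with $\tau_n^2\ge1/n$. Case (A) of \eqref{eq:tilt} would give $\epsilon\tau_n/2\le2\tau_n^2$, a contradiction.

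For part (a), assume \eqref{eq:series}. Replacing $\beta_n$ by $\max(\beta_n,\lfloor\sqrt n\rfloor)$ for $n\ge2$ preserves (vii) and \eqref{eq:series}, so we may assume that $\beta_n\to\infty$. Given $\epsilon>0$, apply Lemma \ref{lem:blocks} and then case (B) of \eqref{eq:tilt}, with
$$ L_n=\left\lceil\frac{\beta_n+1}\epsilon\right\rceil,\qquad\tau_n=\frac{2\kappa}{\epsilon(\beta_n+1)}. $$
For the original matrices this gives $\Prob(\Phi>2\epsilon)\le2e^{-\kappa n/(\beta_n+1)}$ for large $n$. The Borel-Cantelli lemma gives almost sure convergence.

Conversely, suppose that \eqref{eq:series} fails. Then there are positive $\kappa_n\to\infty$ such that $\sum_n\exp(-2\kappa_nn/(\beta_n+1))=\infty$. Cut the rows of a Rademacher matrix into consecutive blocks of $\beta_n+1$ rows, the last possibly shorter. Replace each block by zero, independently, with probability $e^{-\kappa_n}$, and take the resulting matrices $A_n$ independent over $n$. They obey the two-sided condition $\mathbf C(0,\beta)$ with $\gamma_n=0$, $q_n=c_ne^{-\kappa_n}$ and $\rho_n=c_n^2e^{-\kappa_n}$. There are at most $2n/(\beta_n+1)$ blocks, so $\sum_n\Prob(A_n=0)=\infty$. Almost surely $A_n=0$ infinitely often, and $\Fn$ does not converge to $F_c$. This proves Theorem \ref{thm:as}.

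\section{Proof of Lemma \ref{lem:key}}\label{sec:key}

We may work with the truncated vectors \eqref{eq:trunc}. Put
$$ H=(\langle x_k,x_l\rangle)_{k,l=1}^n,\qquad S=\sum_kx_kx_k^\T,\qquad S_k=S-x_kx_k^\T. $$
We first show that
\begin{equation}\label{eq:overlap}
h:=\frac1n\sum_{k\ne l}\E H_{kl}^4\to0,\qquad\E\|S\|_2^2=O(n).
\end{equation}
Apply \eqref{eq:quartic} to the vectors $x_l$, $l\ne k$, take expectations, and average over $k$. Since $H_{kl}^4\le\langle y_k,x_l\rangle^4$ and $|x_l|_4^4\le n^{-1/2}$, we get
$$ h\le\eta_n(K^4+h)^{1/2}+O(n^{-1/2}). $$
As $h$ is finite, it tends to zero. Similarly, by \eqref{eq:basic2},
$$ \E\|S\|_2^2\le nK^2+\frac1n\sum_k\E\tr(\widehat\Sigma_kS_k)\le nK^2+O(\sqrt n)(\E\|S\|_2^2)^{1/2}, $$
which gives the second half of \eqref{eq:overlap}.

Fix $0<t\le1/(2K)$; implied constants may depend on $t$. Let $G=(I+tS)^{-1}$. Let $G_k$, respectively $G_{kl}$, be the same inverse with $x_k$, respectively both $x_k$ and $x_l$, omitted from $S$. Define the $n\times n$ matrix $P=(x_k^\T Gx_l)$, and for $k\ne l$ set
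$$ a_k=x_k^\T G_kx_k,\quad a_k^{(l)}=x_k^\T G_{kl}x_k,\quad V_{kl}=x_k^\T G_kx_l,\quad U_{kl}=x_k^\T G_{kl}x_l. $$
These four quantities are at most $K$ in modulus, and the first two are nonnegative. The Sherman-Morrison formula gives
\begin{equation}\label{eq:SM}
V_{kl}=(1+ta_k)P_{kl},\qquad U_{kl}=(1+ta_l^{(k)})V_{kl},\qquad0\le a_k^{(l)}-a_k\le tU_{kl}^2,
\end{equation}
and $P_{kk}=a_k/(1+ta_k)$. Since $I-tP=(I+tH)^{-1}$, we have $0\le P\le t^{-1}I$ and
\begin{equation}\label{eq:trace}
\frac1n\tr(I+tH)^{-1}=\frac1n\sum_k\frac1{1+ta_k}.
\end{equation}
In particular $\sum_lP_{kl}^2\le t^{-2}$. By \eqref{eq:SM}, H\"older's inequality and \eqref{eq:overlap},
\begin{equation}\label{eq:errors}
\max_k\sum_{l:\,l\ne k}U_{kl}^2=O(1),\qquad\frac1n\sum_{k\ne l}\E|U_{kl}|^3|H_{kl}|=O(h^{1/4})=o(1),
\end{equation}
where the first bound is deterministic.

Let $a$ be as in \eqref{eq:a}, and put $d_k=a_k-a$ and $d_k^{(l)}=a_k^{(l)}-a$. In view of \eqref{eq:a}, \eqref{eq:trace} and Lemma \ref{lem:transform}, it suffices to prove that $\frac1n\sum_k\E d_k^2\to0$. We do so by evaluating
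$$ Q:=\frac1n\sum_{k\ne l}\E[d_kU_{kl}H_{kl}] $$
in two ways.

For the first evaluation, replace $d_k$ by $d_k^{(l)}$. By \eqref{eq:SM} and \eqref{eq:errors}, this changes $Q$ by $o(1)$. The variables $d_k^{(l)}$, $x_k$ and $G_{kl}$ are $\mathcal F_l$-measurable; it is here that two-sided conditioning is essential. Writing $\Delta_l=\widehat\Sigma_l-I$, we obtain
$$ Q=\frac1{n^2}\sum_{k\ne l}\E\left[d_k^{(l)}\left(a_k^{(l)}+x_k^\T G_{kl}\Delta_lx_k\right)\right]+o(1). $$
To bound the term containing $\Delta_l$, note that $G_{kl}x_k=(1+ta_k^{(l)})G_lx_k$. With $|\Delta_l|=(\Delta_l^2)^{1/2}$, Cauchy-Schwarz gives
\begin{align*}
\sum_{k:\,k\ne l}|x_k^\T G_l\Delta_lx_k|&\le\big(\tr|\Delta_l|G_lS_lG_l\big)^{1/2}\big(\tr|\Delta_l|S_l\big)^{1/2}\\
&\le\big(t^{-1}\|\Delta_l\|_1\big)^{1/2}\big(\|\Delta_l\|_2\|S\|_2\big)^{1/2}.
\end{align*}
By \eqref{eq:basic2} and \eqref{eq:overlap}, the mean of the last expression is $o(n)$, uniformly in $l$. So this term contributes $o(1)$ to $Q$. In the other term, \eqref{eq:SM} and \eqref{eq:errors} allow us to drop the superscripts at a cost $O(1/n)$. Thus
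\begin{equation}\label{eq:Q1}
Q=\frac1n\sum_k\E[d_ka_k]+o(1).
\end{equation}

For the second evaluation, \eqref{eq:SM} gives
$$ U_{kl}=(1+ta)V_{kl}+t(1+ta_k)P_{kl}d_l+O(|U_{kl}|^3). $$
Moreover, the identity $G_k=I-tG_kS_k$ gives $t\sum_{l:\,l\ne k}V_{kl}H_{kl}=|x_k|^2-a_k$. Using \eqref{eq:basic2} and \eqref{eq:errors}, we conclude that
\begin{equation}\label{eq:Q2}
tQ=\frac{1+ta}n\sum_k\E[d_k(c-a_k)]+R+o(1),
\end{equation}
where
$$ R:=\frac{t^2}n\E\sum_{k\ne l}(1+ta_k)d_k\,P_{kl}H_{kl}\,d_l. $$
By the Schur product theorem, the entrywise product of $P$ and $H$ satisfies
$$ 0\le P\circ H\le t^{-1}I\circ H\le t^{-1}KI. $$
Its diagonal part also lies between $0$ and $t^{-1}KI$, so its off-diagonal part has norm at most $K/t$. Therefore
$$ |R|\le tK(1+tK)\,\frac1n\sum_k\E d_k^2\le\frac34\cdot\frac1n\sum_k\E d_k^2. $$

Finally, \eqref{eq:a} gives $ta_k-(1+ta)(c-a_k)=(1+t+ta)d_k$. Comparing \eqref{eq:Q1} with \eqref{eq:Q2}, we find that
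$$ (1+t+ta)\,\frac1n\sum_k\E d_k^2=R+o(1)\le\frac34\cdot\frac1n\sum_k\E d_k^2+o(1). $$
Hence $\frac1n\sum_k\E d_k^2\to0$, and Lemma \ref{lem:key} is proved.

\appendix
\section{Moment Estimates}\label{app:moments}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Fix $k$ and write $\zeta_i=\zeta_{ki}$.

(a) By (iii), the off-diagonal part of $\Sigma_k$ has Hilbert-Schmidt norm at most $\gamma_nNn^{-1/2}$, and hence trace norm at most $\gamma_nN^{3/2}n^{-1/2}$. For the diagonal, (ii) and (v) give $\sum_i\E|(\Sigma_k)_{ii}-1|\le nq_n$ and $\sum_i\E(\Sigma_k)_{ii}^2\le NM$. This proves the first two bounds in \eqref{eq:basic}. Next, $\E|y_k|^4\le c_n^2+\rho_n$ by (vi) and $\E|y_k|^2\ge c_n-q_n$ by (ii), so
$$ \E(|y_k|^2-c_n)^2\le\rho_n+2c_nq_n. $$
Finally, $\E|y_k|_4^4\le NM/n^2$.

(b) For real numbers $w_1,\dots,w_N$, let $p_j=\sum_iw_i^j$, and let $D(w)$ be the sum of $w_{i_1}w_{i_2}w_{i_3}w_{i_4}$ over ordered quadruples of distinct indices. Newton's identities give
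$$ D(w)=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4. $$
Since $|p_3|\le p_2^{3/2}$ and $p_4\le p_2^2$, Young's inequality yields $p_1^4\le2D(w)+Cp_2^2$ with an absolute constant $C$. Apply this to the entrywise product $w=y_k\circ v_l$. Then $p_1=\langle y_k,v_l\rangle$ and $p_2^2\le|y_k|_4^4|v_l|_4^4$. Summing over $l$ before taking absolute values, we obtain from (iv) and Cauchy-Schwarz
\begin{align*}
\E_k\sum_lD(y_k\circ v_l)&\le\frac{\delta_n}{n^2}\sum_{i_1,\dots,i_4}\Big|\sum_lv_{li_1}v_{li_2}v_{li_3}v_{li_4}\Big|\\
&\le\frac{\delta_nN^2}{n^2}\Big(\sum_{l,l'}\langle v_l,v_{l'}\rangle^4\Big)^{1/2}.
\end{align*}
This proves \eqref{eq:quartic}.

(c) For the diagonal part of $B$, conditions (ii) and (vi) give
$$ \E\Big(\sum_iB_{ii}(\zeta_i^2-1)\Big)^2\le\sum_{i,j}\E\big|\E_k[(\zeta_i^2-1)(\zeta_j^2-1)]\big|\le n^2\rho_n+2nNq_n. $$
Let $B^\circ$ be the off-diagonal part, so that $\|B^\circ\|\le2$. Sorting the terms by coincidences among the indices,
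\begin{align*}
(r_kB^\circ r_k^\T)^2&=\sum_{i,j,l,m\text{ distinct}}B_{ij}B_{lm}\zeta_i\zeta_j\zeta_l\zeta_m\\
&\qquad+4\sum_i\zeta_i^2(B^\circ r_k^\T)_i^2-2\sum_{i\ne j}B_{ij}^2\zeta_i^2\zeta_j^2.
\end{align*}
By (iv), the first term has mean at most $\delta_n\E(\sum_{i,j}|B_{ij}|)^2\le\delta_nN^3=o(n^2)$. The second is at most $16|r_k|_4^2|r_k|^2$, whose mean is at most $16MN^{3/2}$ by (v) and Cauchy-Schwarz. The third is nonpositive. Dividing by $n^2$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} R. Adamczak, \emph{On the Marchenko-Pastur and circular laws for some classes of random matrices with dependent entries}, Electron. J. Probab. \textbf{16} (2011), 1068--1095.

\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad, R. Peralta, \emph{Simple constructions of almost $k$-wise independent random variables}, Random Structures Algorithms \textbf{3} (1992), 289--304.

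\bibitem{BS} Z. D. Bai, J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{BZ} Z. D. Bai, W. Zhou, \emph{Large sample covariance matrices without independence structures in columns}, Statist. Sinica \textbf{18} (2008), 425--442.

\bibitem{BVZ} J. Bryson, R. Vershynin, H. Zhao, \emph{Marchenko-Pastur law with relaxed independence conditions}, arXiv:1912.12724.

\bibitem{K} D. Kunisky, \emph{Generic MANOVA limit theorems for products of projections}, arXiv:2301.09543.

\bibitem{LN} R. Lidl, H. Niederreiter, \emph{Finite Fields}, 2nd ed., Cambridge University Press, 1997.

\bibitem{MM} R. Ma, T. Misiakiewicz, \emph{The anisotropic local law for sample covariance matrices under quadratic-form concentration}, arXiv:2609.09440.

\bibitem{MP} V. A. Marchenko, L. A. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. \textbf{1} (1967), 457--483.

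\bibitem{OR} S. O'Rourke, \emph{A note on the Marchenko-Pastur law for a class of random matrices with dependent entries}, Electron. Commun. Probab. \textbf{17} (2012), no. 28, 1--13.

\bibitem{PP} A. Pajor, L. Pastur, \emph{On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution}, Studia Math. \textbf{195} (2009), 11--29.

\bibitem{PR} S. Popescu, D. Rohrlich, \emph{Quantum nonlocality as an axiom}, Found. Phys. \textbf{24} (1994), 379--385.

\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{XX} J. Xia, M. Xiong, \emph{On a question of Babadi and Tarokh}, IEEE Trans. Inform. Theory \textbf{60} (2014), 7355--7367.

\bibitem{Y1} P. Yaskov, \emph{The universality principle for spectral distributions of sample covariance matrices}, arXiv:1410.5190.

\bibitem{Y2} P. Yaskov, \emph{The necessary and sufficient conditions in the Marchenko-Pastur theorem}, arXiv:1511.02711.

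\end{thebibliography}

\end{document}
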